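# Every semialgebraic credal set of dimension at least three is an aggregate of finitely many expert opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Troffaes's second-order model uses intervals of trust and dual trust to aggregate finitely many experts, each making finitely many real-valued assessments on a finite possibility space. Whenever his algorithm applies, the aggregate is a polytope of probabilities. We ask which credal sets the full model can produce. We prove that a credal set of dimension at least three is an aggregate if and only if it is semialgebraic. The representation is exact, needs no additional outcomes, and uses only the trust and dual trust bounds zero and one. In dimension two the equivalence fails: aggregates are built from conic arcs, and we exhibit a semialgebraic credal set that is not an aggregate.

## 1. Introduction

A modeller who combines expert opinions must afterwards store the result and calculate with it. She therefore needs to know what kind of object her aggregation rule can return. The usual rules cause no difficulty. If each expert bounds finitely many expectations, then conjunction, unanimity and linear pooling all return polytopes of probabilities.

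Troffaes [12] generalised the conjunction rule through a second-order model. The modeller gives probability intervals for the events that an unknown true lower prevision dominates that of an expert (*trust*), or is dominated by it (*dual trust*). When every upper dual trust is one, he calculates the aggregate by a linear program, so it is again a polytope. The remaining cases are left open there.

This paper asks which coherent lower previsions are aggregates in the full model. To our knowledge, the question has not been raised before. A routine argument shows that the credal set of an aggregate is semialgebraic, that is, described by finitely many polynomial inequalities. Our main result is that from dimension three onwards there is no other restriction. For instance, on four outcomes, a modeller can arrive at exactly a Euclidean ball of probabilities by accepting and rejecting finitely many inclusions with polytopes. We allow real-valued assessments, and the number of experts depends on the credal set.

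Section 2 fixes notation, and Section 3 reviews related work. Section 4 recalls the model. In Section 5 we show how a convex set can be made to verify polynomial inequalities. Section 6 proves the main result and its failure in dimension two. An example follows in Section 7, and Section 8 concludes.

## 2. Lower previsions and credal sets

Let $\Omega$ be a finite possibility space, and $\Delta$ the simplex of probability mass functions on it. A *credal set* is a non-empty compact convex set $T\subseteq\Delta$. Coherent lower previsions on the gambles $X\in\mathbb R^\Omega$ correspond bijectively to credal sets, through $\underline P(X)=\min_{p\in T}p\cdot X$ [14]. Dominance corresponds to reverse inclusion. The natural extensions of finitely many assessments correspond to polytopes.

The *dimension* of a credal set is that of its affine hull. A set is *semialgebraic* if it is a finite Boolean combination of sets $\{f>0\}$, with $f$ a real polynomial. We use two standard facts [2]. First, every set defined by a first-order formula over the ordered field of reals is semialgebraic. This covers closures, convex hulls and sets of extreme points of semialgebraic sets. Secondly, a semialgebraic function of one variable is analytic outside a finite set.

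We write $\dot f$ for the linear part of an affine function $f$.

## 3. Universality: a short review

The model of [12] extends one of de Cooman [3], and is related to Utkin's model [13], in which the true prevision is precise. Questions of expressive power have been studied for other ways of specifying credal sets, for instance by Mauá and Cozman [7] for probabilistic answer set programs.

Encoding polynomials in elementary geometry goes back to Kempe [6], and underlies Mnëv's universality theorem [9]. The result closest to ours is the universality of nested polytopes, due to Shitov [11], with a geometric proof by Dobbins, Holmsen and Miltzow [4]. There, a polytope with a prescribed number of vertices must lie between two given polytopes. Every bounded variety defined over the integers is rationally equivalent to a solution space of such a problem, in a dimension that grows with the system of equations. In our problem the dimension is fixed, the number of vertices cannot be prescribed, and we need equality of sets. The whole encoding must therefore fit inside the credal set that it describes. Basu et al. [1] also study inclusions between unknown convex sets, but without negation, and their smallest solutions are semilinear for polyhedral data.

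We borrow three ideas. Representing variables by vertices that slide on lines is taken from [4]. Our removal of crossings is an inequality version of the gadget of Dobbins, Kleist, Miltzow and Rzążewski [5]. Computing near a base point, with inequalities of both curvatures, appears in the work of Miltzow and Schmiermann [8].

## 4. The second-order model and its aggregate

A *panel* consists of non-empty polytopes $K_1,\dots,K_n\subseteq\Delta$, the experts, each with two closed subintervals of $[0,1]$. Writing $T$ for the unknown true credal set, the *trust* interval bounds the probability of $T\subseteq K_k$, and the *dual trust* interval bounds that of $K_k\subseteq T$. Intervals that we do not mention are $[0,1]$.

Let $\underline E$ be the natural extension of these second-order assessments, which we assume to avoid sure loss. The aggregate of [12, Section 5.2] is
$$\underline E_*(X)=\underline E\Big(T\mapsto\min_{p\in T}p\cdot X\Big).$$
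We also call its credal set $C$ the *aggregate*.

The $2n$ events partition the credal sets into finitely many non-empty classes $\mathcal T_\sigma$. Let $C_\sigma$ be the closed convex hull of the union of the members of $\mathcal T_\sigma$. Let $W$ be the polytope of probability vectors $(\alpha_\sigma)$ that respect all intervals. In the formula for natural extension, a second-order gamble may be replaced by its infimum on each class. Linear programming duality then gives
$$\underline E_*(X)=\min_{\alpha\in W}\sum_\sigma\alpha_\sigma\min_{p\in C_\sigma}p\cdot X,\qquad C=\operatorname{conv}\bigcup_{\alpha\text{ vertex of }W}\ \sum_\sigma\alpha_\sigma C_\sigma. \tag{1}$$

A panel is *categorical* if all its bounds are zero or one. It then simply requires some inclusions and forbids others. We call $T$ *admissible* if it complies. By (1), the aggregate is the closed convex hull of the union of the admissible sets.

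**Proposition 1.** *Every aggregate is semialgebraic. It is a polytope if every upper dual trust is one, and also if every upper trust is one.*

*Proof.* Let $p\in T\in\mathcal T_\sigma$, and let $L_\sigma$ be the convex hull of the experts contained in $T$. Choose $x_k\in T\setminus K_k$ whenever $T\not\subseteq K_k$. The convex hull of $p$, $L_\sigma$ and the $x_k$ is again in $\mathcal T_\sigma$. So the union of the members of $\mathcal T_\sigma$ is first-order definable, and $C$ is semialgebraic by (1).

The case of upper dual trust one is [12, Theorem 2]. Suppose that every upper trust is one. Replacing $T$ by $\operatorname{conv}(\{p\}\cup L_\sigma)$ changes no dual trust event and destroys no trust event, so it keeps the weights feasible. In (1) we may therefore replace $C_\sigma$ by the closed convex hull of
$$\{p:\operatorname{conv}(\{p\}\cup L_\sigma)\in\mathcal T_\sigma\},$$
discarding classes for which this set is empty. The set is a Boolean combination of polyhedra. Indeed, a point $v\notin L_\sigma$ lies in $\operatorname{conv}(\{p\}\cup L_\sigma)$ exactly when $p\in v+\operatorname{cone}(v-L_\sigma)$. Hence $C$ is a polytope. ∎

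## 5. Computing with a convex set

Upper trust zero can force $T$ to meet an open half-space, which pushes a vertex outwards. Upper dual trust zero can force $T$ to miss a point, which pushes a facet inwards. We use these opposing constraints to transmit inequalities along the boundary of $T$. Throughout this section, $d\ge3$.

### 5.1. Networks

All variables stay near a base value. A system of conditions on $(y,w)$ *reduces to* a system on $y$ if, near the base point, two things hold. Every solution of the first system gives a solution of the second. Conversely, every solution $y$ of the second extends to a solution of the first, with $w$ tending to its base value as $y$ does. Reductions compose.

Let $\Gamma$ be the group of germs at zero of the maps $t\mapsto at/(1+bt)$, with $a>0$ and $b\in\mathbb R$. An *edge inequality* has the form $\gamma(t)+t'<0$ with $\gamma\in\Gamma$. Any inequality $\gamma_1(t)+\gamma_2(t')<0$ with $\gamma_1,\gamma_2\in\Gamma$ can be put in this form, and so can $(1+t)(1+t')<1$.

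**Definition 1.** A *diagram* is a finite plane multigraph. Each end of an edge is a *port*, and carries a variable with base value zero. One node, the *root*, has $d$ unconstrained ports. Every other node is of one of the following types:

- a *joint*, with two ports and $(1+t_1)(1+t_2)=1$;
- a *fork*, with three ports and $(1+t_1)(1+t_2)=(1+t_1)(1+t_3)=1$;
- a *gate*, with three ports and $(1+t_1)(1+t_2)(1+t_3)=1$.

A *network* on a diagram consists of these equations and one edge inequality for each edge.

**Lemma 1.** *For all $r,\nu\ge1$ there is a diagram with the following property. If $f_1,\dots,f_r$ are polynomials on $\mathbb R^d$ of degree at most $\nu$ that vanish at zero, then some network on the diagram reduces to*
$$y_i<y_i'\quad(1\le i\le d),\qquad f_j(y')>0\quad(1\le j\le r),$$
*where $y$ lists the root variables and $y'$ lists $d$ other port variables.*

*Proof.* Put $Y_i=1+y_i'$, and impose $1+y_i<Y_i$. Write $Y_1f_j=c_j(f_j^+-f_j^-)$ with $c_j>0$, where $f_j^\pm$ are convex combinations, with positive weights, of all non-constant monomials in $Y$ of degree at most $\nu+1$. This is possible because $f_j(0)=0$. With $m_\lambda(U)=\lambda U+1-\lambda$, we have
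$$\lambda U+(1-\lambda)U'=U'\,m_\lambda(U/U').$$
So all $f_j^\pm$ have formulas of one fixed shape, built from products, quotients and maps $m_\lambda$. Every subformula has base value one.

Introduce a variable for each occurrence of an operation. Require it to be a strict upper or lower bound on the result, choosing the directions by monotonicity so as to bound $f_j^-$ from above and $f_j^+$ from below. Require the first bound to be less than the second. This system reduces to the required one. Its inequalities have the forms
$$UU'<U'',\qquad U''<UU',\qquad m_\lambda(U)<U',\qquad U<m_\lambda(U'),\qquad 0<\lambda\le1.$$
Every variable other than the $y_i$ occurs on both sides of the sign $<$.

If $U$ occurs $s$ times on the right and $s'$ times on the left, replace it by a chain $U_1<\dots<U_{s+s'}$. Use the first $s$ members for the right occurrences and the others for the left ones. The new system reduces to the old one with $U=U_s$. Each non-root variable now has two or three occurrences, on both sides.

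Make each such variable a joint or fork, with port value $U-1$ for a left occurrence and $1/U-1$ for a right one. Binary inequalities are then edge inequalities. A ternary inequality reads $\prod_{i=1}^3(1+s_i)<1$ in the port values $s_i$. Replace it by a gate and three edges $(1+s_i)(1+t_i)<1$.

Finally, draw the graph with finitely many simple crossings. Subdivide edges by joints so that each crossing involves edges $U'<U$ and $Z'<Z$ with four joints of their own. Replace these two inequalities by
$$R<UZ,\qquad UZ'<R,\qquad U'Z<R,$$
which reduce to them. Put the fork $R$ at the crossing, and the three new gates in three of the four surrounding sectors. The joints $U$ and $Z$ become forks, and the crossing disappears. The diagram does not depend on the coefficients of the $f_j$. ∎

### 5.2. Frames

Fix a compact convex set $C\subset\mathbb R^d$ whose interior contains $2dB$, where $B$ is the closed unit ball. Fix also a diagram $G$.

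A *frame* at $q\in\partial C$ is built on a subdivision of $G$ by joints. It consists of the following data, subject to conditions (F1)–(F5) below.

- Each node is a point of $\mathbb R^d$, and the root is $q$. There is also a *tag* $z=-2q/|q|$.
- Each edge has $d-2$ points, its *pins*, and two affine functions, its *lever* $\pi$ and its *axis* $g$.
- There are affine functions $\psi$ called *walls*: $d-1$ at each pin, $d-2$ at each joint or fork, and $d-3$ at each gate.

**(F1)** Pins and non-root nodes have norm in $(1,2)$. Each wall vanishes at its own point. Each lever vanishes at the two ends and the pins of its edge, and these $d$ points are affinely independent. Walls and levers are negative at all other nodes and pins, at $z$, and at $0$. Each axis vanishes at the pins of its edge, and has strictly opposite signs at the two ends.

At a port, $g$ always denotes whichever of $\pm g$ is positive at that node. The *port function* is $\theta=\pi/g$.

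**(F2)** At a pin, joint, gate or root, the $d$ levers and walls have independent linear parts. At a fork this holds for $\pi_1$, $\pi_2$ and the walls, and in that basis the coefficient of $\dot\pi_2$ in $\dot\pi_3$ is positive.

At a gate $x$, let $F_x$ be the plane on which the walls and $\pi_1+\pi_2+\pi_3$ vanish. Let $c_j$ be the point $\{\pi_j=g_j=0\}$ of its projective closure.

**(F3)** At each gate, $c_1,c_2,c_3$ are not collinear.

At a joint $x$, let $e_1,e_2$ be the vectors annihilated by the linear parts of the walls, with $\dot\pi_i(e_j)=\delta_{ij}$. Put
$$\beta_1=\dot g_1(e_1)-\dot g_2(e_1)\frac{g_1(x)}{g_2(x)},$$
and define $\beta_2$ symmetrically. The *twist* of an edge between two joints is the sum of the numbers $\beta$ at its two ports.

**(F4)** Among the edges between the joints that subdivide any one edge of $G$, one has positive twist and one has negative twist.

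**(F5)** Each extreme ray of the cone $\{\pi_1\le0,\dots,\pi_d\le0\}$ at the root meets the interior of $C$.

The next lemma provides one polytope that serves all boundary points at once.

**Lemma 2.** *There is a polytope $L\subseteq B$, with $0$ in its interior, such that every $q\in\partial C$ has a frame whose walls define facets of $L$ and whose levers are negative on $L$.*

*Proof.* We first construct a frame at $q$ whose levers and walls have the form $\pi_\xi(p)=\xi\cdot p-1$ with $|\xi|=1$. For $|x|>1$, define the cap $D_x=\{\xi\in\partial B:\xi\cdot x\ge1\}$. If $D_x$ and $D_y$ touch externally at $\xi$, then their inward normals $x-\xi$ and $y-\xi$ are opposite. So $\xi$ lies in the open segment $(x,y)$.

*Step 1: nodes and levers.* Project stereographically from the centre of $D_z$. The complement of $D_q\cup D_z$ becomes a shell in $\mathbb R^{d-1}$. Draw $G$ there without crossings, using polygonal arcs. Let the inner ball represent the root, and let its edges leave radially from the vertices of an inscribed regular simplex. For $d=3$ this uses the planarity of $G$.

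Put small balls at the other nodes and at the bends. Cut the remaining straight pieces into short segments, and take these as diameters of further balls. Back on the sphere, we obtain small caps that touch exactly as in a subdivision of $G$ and are otherwise disjoint. We may assume that each edge of $G$ receives at least four joints. Take as nodes the points $x$ belonging to these caps, and as levers the functions $\pi_\xi$ at the points of contact.

The cone in (F5) meets $q^\perp$ in a regular simplex centred at $0$, of inradius $(1-|q|^{-2})^{-1/2}<2$. Its circumradius is less than $2(d-1)$, so (F5) holds.

*Step 2: walls and axes.* The walls at a node $x$ are functions $\pi_\eta$, where $\eta\in\partial D_x$ is not a point of contact. Every non-empty relatively open subset of $\partial D_x$ spans $\mathbb R^d$, and any three of its points are linearly independent. So generic walls satisfy (F2) at joints and gates. At a fork with contact points $\xi_1,\xi_2,\xi_3$, take a small $(d-3)$-sphere in $\partial D_x$ through $\xi_1$, with $\xi_2$ and $\xi_3$ strictly on the same side. Choose the walls on this sphere, affinely independent together with $\xi_1$. This gives (F2).

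For an edge $xy$ with contact point $\xi$, choose $g$ with $g(x)>0=g(\xi)>g(y)$. We remain free to add to $g$ any affine function vanishing at $x$ and $y$.

At a gate $x$, the other end of edge 1 lies outside $F_x$, because $\pi_2$ and $\pi_3$ are negative there. So we can move $c_1$ along the line $F_x\cap\{\pi_1=0\}$. The line $c_2c_3$ meets this line only once, and we obtain (F3).

Now consider an edge between joints $x$ and $y$, and let $e_x,e_y$ be the vectors belonging to its ports. Adding $\phi$ to $g$ changes the twist by $\dot\phi(e_x-e_y)$. So the twist can be chosen freely, unless $e_x-e_y$ is a multiple of $x-y$. Let $\pi'$ be the other lever at $x$. We have $\dot\pi'(e_x)=0$ and $\dot\pi'(x-y)\ne0$, so for given $e_y$ at most one value of $e_x$ is bad. Since $e_x\ne0$ and $x$ has at least one wall, generic walls avoid that value. We give opposite signs to the twists of two non-adjacent edges, which can be adjusted independently, and obtain (F4).

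*Step 3: pins.* For an edge $xy$ with contact point $\xi$, choose an orthonormal basis $u_1,\dots,u_{d-2}$ of $\{\xi,x-y\}^\perp$ on which $\dot g$ takes a common value $s$. For small $\rho>0$, take the pins $a_i=\xi+\rho u_i$, and replace $g$ by $g-\rho s$. The earlier conditions persist. The levers of other edges and the walls of nodes are negative at $\xi$, and hence at these pins. The point
$$\eta_i=\frac{(1-\rho^2)\xi+2\rho u_i}{1+\rho^2}\in\partial D_{a_i}$$
has inner product $(1-\rho^2)/(1+\rho^2)<1$ with $x$, $y$ and the other pins of this edge. It lies outside all remaining caps because it is close to $\xi$. Generic points of $\partial D_{a_i}$ near $\eta_i$ therefore provide the walls at $a_i$. This completes a frame.

*Step 4: from the ball to a polytope.* By (F2), each non-root node has a vector $b$ along which its walls are constant and its levers increase. Move each such node by $\varepsilon b$, and redefine each lever as the function $\xi'\cdot p-1$ vanishing at its $d$ points. Then $\xi'-\xi=O(\varepsilon)$. Since $\xi\in(x,y)$ and at least one end moves, $\xi'\cdot\xi-1\le-c\varepsilon$ for some $c>0$. Thus, for small $\varepsilon>0$,
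$$|\xi'|^2=1+2(\xi'\cdot\xi-1)+|\xi'-\xi|^2<1.$$
We now have a frame whose levers are negative on $B$ and whose walls are tangent to $B$.

Suppose that the lemma fails. Take polytopes $L_n\subseteq B$ converging to $B$, and points $q_n\in\partial C$ at which $L_n$ fails. We may assume $q_n\to q$. Consider the frame just constructed at $q$. Each wall $\pi_\eta$ is a limit of functions defining facets of $L_n$: take a facet through which the ray to $\eta$ leaves $L_n$.

Replace the walls by these functions, and project each pin and non-root node onto the common zero set of its new walls. Move the root to $q_n$, and adjust the tag, levers and axes accordingly. By (F1) and (F2), all changes can be made to tend to zero. The incidences hold by construction, and the other conditions are open. So $L_n$ succeeds at $q_n$ for large $n$, a contradiction. ∎

### 5.3. A local representation

Fix a frame. At each pin or non-root node $x$, define
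$$h_x=\sum_k\psi_k+\begin{cases}\pi&\text{at a pin},\\ \pi_1+\mu_x\pi_2&\text{at a joint or fork},\\ \pi_1+\pi_2+\pi_3&\text{at a gate},\end{cases}$$
where the $\psi_k$ are its walls and $\mu_x>0$ is still to be chosen. Let $F_x$ be the common zero set of $h_x$ and the walls. It is a line at a joint or fork, and the plane defined earlier at a gate. Put $F_q=\mathbb R^d$, and let $\Theta=(\theta_1,\dots,\theta_d)$ list the port functions at the root. By (F2), $\Theta$ is a local diffeomorphism at $q$.

**Lemma 3.** *For any network on $G$, the numbers $\mu_x$ can be chosen so that the following hold.*

*(a) Let $x$ be a non-root node, and let $x'$ be a nearby point with $h_x(x')\ge0$ and all $\psi_k(x')\le0$. Then there is $x''\in F_x$, tending to $x$ with $x'$, such that $\theta(x'')\le\theta(x')$ at every port of $x$.*

*(b) Consider points $x'\in F_x$ near the nodes $x$, subject to*
$$\theta(x')+\theta(y')<0\quad\text{for every edge }xy, \tag{2}$$
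*where the two port functions of that edge are used. On eliminating the subdividing joints, this system reduces to the network, in suitable local coordinates on the $F_x$. The root variables are $\Theta(q')$.*

*Proof.* Choose $\mu_x$ sufficiently small at forks, and equal to one at the joints of $G$.

(a) Define vectors $b_0,b_1,\dots$ as follows. On all of them, prescribe $\dot\pi_1=1/2$ and $\dot\pi_2=1/(2\mu_x)$ at a joint or fork, and $\dot\pi_j=1/3$ at a gate. Prescribe $\dot\psi_k(b_l)=-\delta_{kl}$, where $k\ge1$. At a fork, (F2) gives $\dot\pi_3(b_l)>0$ for small $\mu_x$. So near $x$, all port functions increase along every $b_l$. Also $\dot h_x(b_l)=\delta_{0l}$. Take
$$x''=x'-h_x(x')b_0+\sum_k\psi_k(x')b_k.$$

(b) We first show that each non-root node of $G$ satisfies the equations of its type, after a map from $\Gamma$ is applied to each port function. On the line $F_x$ of a joint or fork, port functions are fractional linear and vanish at $x$. Along this line, $\theta_1$ increases while the others decrease. At a fork this again uses (F2) and small $\mu_x$. The claim follows for these nodes.

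At a gate, the $c_j$ differ from $x$ and lie on three distinct lines through $x$. So there are affine functions $l_j$ on $F_x$ with $l_j(x)=1$ that vanish, projectively, at the two points $c_i$ with $i\ne j$. By (F3) they are linearly independent. The ratios
$$1+t_1=l_2/l_3,\qquad 1+t_2=l_3/l_1,\qquad 1+t_3=l_1/l_2$$
have product one, and any two are local coordinates. On $F_x$, the function $l_2-l_3$ is a non-zero multiple of $\pi_1$, and $l_3$ is a linear combination of $\pi_1$ and $g_1$. By this and symmetry, $t_j=\pm\gamma_j(\theta_j)$ with $\gamma_j\in\Gamma$. The differentials of the $t_j$ at $x$ sum to zero, and up to scale the only relation between the $\dot\pi_j$ along $F_x$ has positive coefficients. So the three signs agree. Inverting the ratios if necessary makes them positive.

It remains to realise an arbitrary edge inequality along each subdivided edge. At a joint $x$ we have $F_x=\{x+s(\mu_xe_1-e_2):s\in\mathbb R\}$. Substitution gives
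$$\frac1{\theta_2}-\beta_2=-\kappa\Big(\frac1{\theta_1}-\beta_1\Big),\qquad \kappa=\mu_x\frac{g_2(x)}{g_1(x)}.$$
Thus $\theta_2=\gamma(-\theta_1)$, where $\gamma\in\Gamma$ acts on reciprocals by $u\mapsto\kappa(u+\beta_1)+\beta_2$. Here $\kappa>0$ is at our disposal.

Number the subdividing joints $1,\dots,m$, with port 1 facing backwards. Eliminating them from (2) leaves $\gamma_m\circ\dots\circ\gamma_1(t)+t'<0$, where $t,t'$ are the values at the two outer ports. On reciprocals, the composition is
$$u\mapsto k_0\big(u+\beta_1^{(1)}\big)+\sum_{i=1}^{m-1}k_i\tau_i+\beta_2^{(m)},\qquad k_i=\kappa_{i+1}\cdots\kappa_m,$$
where the $\tau_i$ are the twists. The $k_i$ can be any positive numbers. By (F4) we obtain every increasing affine map of $u$, and hence every element of $\Gamma$. ∎

Now let $G$ be the diagram of Lemma 1 for $r$ polynomials of degree at most $2d\nu$, and take $L$ from Lemma 2. A compact convex set *obeys* $(\mathcal H,V)$ if it contains $L$, meets every member of $\mathcal H$, and is disjoint from $V$.

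**Lemma 4.** *Let $S=\{f_1>0,\dots,f_r>0\}\subseteq C$, where the $f_j$ have degree at most $\nu$, and let $q\in\partial C\cap\overline S$. Take a frame at $q$ as in Lemma 2, and let $P$ be the convex hull of $L$, the nodes, the pins and the tag $z$. There are a finite family $\mathcal H$ of open half-spaces not containing $0$, a finite non-empty set $V\subseteq C$, and $\delta>0$, with these properties.*

*(i) Every $T\subseteq P+\delta B$ that obeys $(\mathcal H,V)$ is contained in $C$.*

*(ii) For every $\varepsilon>0$ there are open neighbourhoods $O$ of $q$ and $O'$ of $z$ such that the following holds for all $p\in S\cap O$ and $z'\in O'$. The pins and non-root nodes can be moved by less than $\varepsilon$ so that their convex hull with $L$, $p$ and $z'$ obeys $(\mathcal H,V)$.*

*Proof.* Since $S$ is open, some $f_j$ vanishes at $q$. Replace those that are positive at $q$ by copies of it. This does not change $S$ near $q$. By Cramer's rule, $\Theta^{-1}(y)=N(y)/D(y)$, with $N$ and $D$ of degree at most $d$ and $D(0)\ne0$. Apply Lemma 1 to the polynomials $D^{2\nu}f_j(N/D)$, and Lemma 3 to the resulting network.

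Let $\mathcal H$ consist of the half-spaces $\{h_x>0\}$. The set $V$ has one point for each wall and one for each edge.

- For a wall $\psi$ at $x$, take $c$ in the relative interior of its facet of $L$, and choose $v_\psi\in(c,x)$ outside $B$.
- For an edge $xy$ with pins $a_i$, let $w$ be the zero of $g$ on $(x,y)$, and let $v$ be the barycentre of $w,a_1,\dots,a_{d-2}$.

(i) Suppose that there are counterexamples $T$ for a sequence $\delta\to0$. All statements below hold eventually along this sequence. Choose $q'\in T\setminus C$. Since $P\setminus\{q\}$ lies in the interior of $C$, we have $q'\to q$. For each pin or non-root node $x$, choose $x'\in T$ with $h_x(x')>0$. By (F1) and (F2), $h_x$ is negative on $P\setminus\{x\}$, so $x'\to x$.

Every wall $\psi$ at $x$ is negative at $x'$. Indeed, keeping the weights fixed, we can write $v_\psi$ as a convex combination of $x'$ and a point $c'\to c$. If $\psi(x')\ge0$, then $\psi(c')\le0$. Then $c'\in L$ and $v_\psi\in T$, which is excluded.

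Next we prove (2) for an edge $xy$. Choose an affine function $\pi'$, with linear part of norm one, that vanishes at $v$ and is negative on $T$. Any limit of $\pi'$ is non-positive at $x$, $y$, the pins and $0$. It vanishes at $v$, which is relatively interior to the simplex of the edge. So it is a positive multiple of $\pi$.

For a pin $a$, the vector $u=a'-a$ satisfies $\dot\pi(u)>\sum_k|\dot\psi_k(u)|$. By (F2), $\dot\pi(u)/|u|$ is bounded below by a positive constant. Hence $\dot\pi'(u)\ge0$, and $\pi'(a)\le\pi'(a')<0$.

Let $w'$ be the zero of $g$ on $(x',y')$, and fix a vector $e$ with $\dot g(e)=0$ and $\dot\pi(e)=1$. Since $w'\to w=(d-1)v-\sum_ia_i$, we can write
$$w'=\Big(1+\sum_i\lambda_i\Big)v-\sum_i\lambda_ia_i+\pi(w')e,\qquad\lambda_i\to1.$$
Therefore
$$0>\pi'(w')=-\sum_i\lambda_i\pi'(a_i)+\pi(w')\dot\pi'(e),$$
which forces $\pi(w')<0$. As $\pi(w')$ is a positive multiple of $\theta(x')+\theta(y')$, this proves (2).

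By Lemma 3(a), we can move the $x'$ into the $F_x$ while preserving (2). Lemmas 3(b) and 1 then give $p\in S$ with $p\to q$ and $\Theta(q')<\Theta(p)$ coordinatewise. So $q'$ lies in the simplicial cone
$$\{\pi_i-\theta_i(p)g_i\le0,\ i=1,\dots,d\}$$
with apex $p\in C$. This cone converges to the one in (F5), so each of its extreme rays meets $C$ at a distance from $p$ that is bounded away from zero. Since $|q'-p|\to0$, convexity gives $q'\in C$, a contradiction.

(ii) Let $p\in S$ be near $q$. As $S$ is open, we can apply Lemma 1 with $y=\Theta(p)$ and $y'$ slightly larger. Lemma 3(b) gives points $x'\in F_x$ satisfying (2), with $q'=p$, that tend to the nodes as $p\to q$. Let $T$ be the convex hull of these points, the pins, $L$ and $z'$.

For an edge $xy$, take $g$ positive at $x$, and choose $s$ with $\theta(x')<s<-\theta(y')$. The function $\pi-sg$ vanishes at $v$ and at the pins of the edge, and is negative at $x'$ and $y'$. Since $s\to0$, it is also negative at all other generators of $T$. So its zero set in $T$ is the convex hull of those pins, which does not contain $v$.

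Now move each pin and non-root node slightly, increasing $h_x$ and decreasing all its walls. This is possible by (F2). The new hull still misses every $v$, and it meets every member of $\mathcal H$. Each wall is negative at all generators outside $L$, so the hull also misses every $v_\psi$. ∎

## 6. Main result

Each local representation reaches only a small part of the boundary of $C$. A panel can demand that $T$ meet all half-spaces of some representation, and miss all points of some representation. The tags will ensure that these are the same representation.

**Theorem 1.** *Let $\Omega$ be finite, and let $C\subseteq\Delta$ be a credal set of dimension $d\ge3$. The following conditions are equivalent.*

*(A) $C$ is the aggregate of a panel on $\Omega$.*

*(B) $C$ is the aggregate of a categorical panel on $\Omega$.*

*(C) $C$ is semialgebraic.*

*Proof.* Clearly (B) implies (A), and (A) implies (C) by Proposition 1. Assume (C). Identify the affine hull of $C$ with $\mathbb R^d$, so that $2dB$ lies in the interior of $C$. Let $\Delta'$ be the intersection of $\Delta$ with this affine hull.

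Describe $C$ by $r$ non-zero polynomials of degree at most $\nu$. Each choice of strict signs for these defines an open set $S$, and the union of those $S$ that lie in $C$ is dense in $C$. Take $G$ and $L$ as in Lemma 4.

For each such $S$ and each $q\in\partial C\cap\overline S$, apply Lemma 4. Choose $\varepsilon<\min\{\delta,1/2\}$ so small that the closed $\varepsilon$-balls about the pins and non-root nodes lie in the interior of $2B$. Shrink $O$ and $O'$ to lie within distance $\varepsilon$ of $q$ and $z$. By compactness, finitely many of these representations, indexed by $j=1,\dots,J$, satisfy
$$\partial C\subseteq\bigcup_j\overline{S_j\cap O_j}. \tag{3}$$

*Separating the representations.* Choose pairwise linearly independent points $z_j\in O_j'$ of norm 2. Let $A_j$ be the convex hull of $L$, $z_j$, and the closed $\varepsilon_j$-balls about all nodes and pins of frame $j$. Then $A_j\subseteq P_j+\varepsilon_jB$.

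For $k\ne j$, every generator $p$ of $A_k$ outside the ball about $q_k$ satisfies $|z_j\cdot p|<4$. Choose $c\in(1,4)$ strictly larger than all these values. Add the two half-spaces
$$H_j^\pm=\{p:\pm z_j\cdot p>c\}$$
to $\mathcal H_j$. Then $z_j\in H_j^+$. Also $O_j\subseteq H_j^-$, because $-z_j\cdot p\ge\frac32|q_j|-1>4$ on $O_j$. The two half-spaces are at distance $c>1$, so the ball about $q_k$ meets at most one of their closures. Hence, for $k\ne j$, the set $A_k$ is disjoint from the closure of one of $H_j^\pm$.

*Confining the true credal set.* Choose $\lambda>1$ so that each $\lambda A_k$ retains these disjointness properties and lies in $P_k+\delta_kB$. For $y\in\partial(\lambda A_k)$, the point $\frac{1+\lambda}{2\lambda}y$ lies outside $A_k$. Because $0$ is interior to $L$, this point belongs to $\operatorname{conv}(L\cup\{y'\})$ for all $y'$ near $y$. By compactness, we can add finitely many such points to $V_k$ so that every convex $T\supseteq L$ missing $V_k$ avoids $\partial(\lambda A_k)$. Such a $T$ lies in $\lambda A_k$. Finally, delete from $V_k$ all points outside $\Delta'$. This changes nothing for sets $T\subseteq\Delta'$.

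If $T\subseteq\Delta'$ obeys $(\mathcal H_j,V_k)$, then $T\subseteq\lambda A_k$, and so $j=k$. Lemma 4(i) then gives $T\subseteq C$. Conversely, let $p\in S_j\cap O_j$. Lemma 4(ii), with $z'=z_j$, gives a subset of $A_j$ that contains $p$ and obeys the enlarged pair $(\mathcal H_j,V_j)$. All its generators lie in $C$.

*The panel.* Take the following experts:

1. $\Delta'$, with trust $[1,1]$;
2. $L$, with dual trust $[1,1]$;
3. $\Delta'\setminus(H_1\cup\dots\cup H_J)$, with trust $[0,0]$, for every choice of $H_j\in\mathcal H_j$;
4. $\operatorname{conv}\{v_1,\dots,v_J\}$, with dual trust $[0,0]$, for every choice of $v_j\in V_j$.

All of them are non-empty polytopes, as those of the third kind contain $0$. Identical experts can be merged. The third group requires exactly that $T$ meet all members of some $\mathcal H_j$. The fourth requires exactly that $T$ miss some $V_k$.

So every admissible set lies in $C$, and the admissible sets cover every $S_j\cap O_j$. By (3), the closed convex hull of their union is $C$. ∎

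### 6.1. Consequences for calculation

Every Euclidean ball of dimension at least three in $\Delta$ is an aggregate. So is the convex hull of all binomial distributions with $n\ge3$ trials.

In [12, Theorem 2], the aggregate is a linear image of the feasible set of a linear program. In general, even semidefinite programs cannot play this role. A linear image of the solution set of a linear matrix inequality is called a *spectrahedral shadow*.

**Corollary 1.** *On some finite possibility space, there is a categorical panel whose aggregate is not a spectrahedral shadow.*

*Proof.* Scheiderer [10] proved that there are compact convex semialgebraic sets that are not spectrahedral shadows. The product of such a set with a three-dimensional cube is not one either, since it projects onto the set. Embed this product affinely in a simplex, and apply Theorem 1. ∎

### 6.2. Special case: dimension two

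Credal sets of dimension at most one are polytopes, and hence aggregates. Dimension two is the only exception to the equivalence in Theorem 1.

**Theorem 2.** *Every two-dimensional aggregate is the convex hull of finitely many Minkowski combinations $\sum_\sigma\alpha_\sigma C_\sigma$, in which each $C_\sigma$ is a point, a segment, or a planar convex set bounded by finitely many segments and conic arcs. No credal set affinely equivalent to $\{(x,y):x^4\le y\le1\}$ is an aggregate.*

*Proof.* In (1), every $C_\sigma$ with positive weight lies in a plane parallel to $C$. We work in that plane. The class $\mathcal T_\sigma$ is a finite union of non-empty families of the following kind: $T$ contains a finite set $A$, lies in a polytope $U$, meets open half-planes $H_i$, and misses points $v_j$. Let $R$ be the union of the members of one such family.

A point $p\in U$ lies in $R$ if and only if there are $x_i\in U\cap\partial H_i$, one for each $H_i$ not containing $p$, such that the convex hull of $A$, $p$ and the $x_i$ misses all $v_j$. For necessity, intersect $\partial H_i$ with a segment from $p$ to a point of $T\cap H_i$. For sufficiency, move each $x_i$ slightly towards a point of $U\cap H_i$.

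Parametrise $x_i$ affinely by a real number $s_i$. The hull misses $v_j$ if and only if some vector $(\pm1,t_j)$ has negative inner product with $u-v_j$ for every generator $u$. Put $\zeta_j=(p-v_j)_1/(p-v_j)_2$. Call a formula *simple* if it is a Boolean combination of sign conditions on polynomials that involve at most two variables and have degree at most one in each. On each cell of a finite arrangement of lines, $p\in R$ is then equivalent to a simple formula in $(s,t,\zeta)$, with $s$ and $t$ existentially quantified.

Eliminating a variable $s$ from a simple formula gives a simple formula. Indeed, write its polynomials as $a_ks+b_k$. The sign vectors attained as $s$ varies are determined by the signs of the $a_k$ and $b_k$, together with those of $a_kb_l-a_lb_k$ for polynomials that involve $s$. Each of these last expressions either has the required form or is a quadratic in one variable. In the latter case, its sign is determined by comparison with its real roots.

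So on each cell, $R$ is given by a simple formula in $\zeta$. Clearing denominators gives polynomials of degree at most two in $p$. Hence $\partial R$ lies in finitely many lines and conics, and so does the set of extreme points of $C_\sigma$. That set is semialgebraic, so it consists of finitely many points and arcs of non-degenerate conics. This proves the first statement.

Suppose that $C=\{x^4\le y\le1\}$ is an aggregate, where $x,y$ are affine functions on $\Delta$ that form coordinates on the plane of $C$. For $0<a<4$,
$$u(a):=\max_C(ax-y)=3(a/4)^{4/3}.$$
This function has degree three over the field $\mathbb R(a)$, because $a^4$ is not a cube there.

Put $u_\sigma(a)=\max_{C_\sigma}(ax-y)$. The line $ax-y=u_\sigma(a)$ passes through one of finitely many points, or is tangent to one of finitely many non-degenerate conics. Each alternative is a non-trivial polynomial equation of degree at most two in $a$ and $u_\sigma$. On a suitable subinterval, therefore, $u=\sum_\sigma\alpha_\sigma u_\sigma$ for a fixed vertex $\alpha$, where each $u_\sigma$ that occurs is analytic and has degree at most two over $\mathbb R(a)$. These functions generate a field extension whose degree is a power of two. It cannot contain $u$. ∎

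In particular, a marginal of an aggregate need not be an aggregate. Place the quartic set in the simplex on three outcomes, and split one outcome in two. The full preimage of the set is semialgebraic and three-dimensional, so it is an aggregate by Theorem 1.

## 7. A numerical example

The panels of Theorem 1 are large, but seven experts already produce a curved aggregate. Take three outcomes, with coordinates $x=12p_1-3$ and $y=12p_2-2$ on $\Delta$.

| Expert | Assessment | Trust | Dual trust |
|---|---|---|---|
| 1 | $x\le3$ | $[1,1]$ | $[0,1]$ |
| 2 | $y=1/2$ and $-1\le x\le1$ | $[0,1]$ | $[1,1]$ |
| 3 | $x\ge-2$ | $[0,0]$ | $[0,1]$ |
| 4 | $x\le2$ | $[0,0]$ | $[0,1]$ |
| 5 | $(x,y)=(-1,1)$ | $[0,1]$ | $[0,0]$ |
| 6 | $(x,y)=(1,1)$ | $[0,1]$ | $[0,0]$ |
| 7 | $(x,y)=(0,0)$ | $[0,1]$ | $[0,0]$ |

Let $T$ be admissible, and let the concave function $f$ describe its upper boundary. Its domain contains $[-2,2]$ and lies in $[-3,3]$. Experts 2, 5 and 6 give $1/2\le f(\pm1)<1$. Experts 2 and 7 force $T$ to pass above the origin, so $f(-2)+f(2)>0$. For $(x,y)\in T$ with $|x|<1$, concavity gives
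$$f(2)<1-\frac{y-1}{1-x},\qquad f(-2)<1-\frac{y-1}{1+x}.$$
Adding these, we find $y<2-x^2$. For $1\le|x|\le3$, concavity gives $y<3/2$.

Conversely, let $|x|<1/2$, and consider the triangle with vertices $(x,2-x^2)$, $(-2,x)$ and $(2,-x)$. It contains expert 2 in its interior, and has experts 5, 6 and 7 on its sides. Lower its apex by a small $2\varepsilon$, raise its base by $\varepsilon$, and move the base vertices outwards by a much smaller amount. The result is admissible.

For the gamble $X_a$ with expectation $ax+y$, the aggregate upper prevision is therefore
$$-\underline E_*(-X_a)=2+\frac{a^2}{4},\qquad |a|\le\frac16.$$
The moving triangle is the classical Braikenridge–Maclaurin construction of a conic.

## 8. Discussion and conclusion

We have determined the range of the trust model on finite possibility spaces in every dimension except two. If every upper trust is one, or every upper dual trust is one, the aggregate is a polytope. When both kinds of bound are used, every semialgebraic credal set of dimension at least three occurs.

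The behavioural interpretation explains this jump. Denying that $T\subseteq K_k$ asserts that $T$ contains some probability that the expert excludes. Denying that $K_k\subseteq T$ asserts that $T$ accepts some gamble that the expert does not. Neither object is named, yet the unknown gamble must have non-negative expectation under the unknown probability. These bilinear conditions suffice to express all polynomial inequalities.

Our proof uses compactness and gives no bound on the number of experts. It also uses real-valued assessments, and we do not know whether rational ones suffice for credal sets defined over the rationals. In dimension two we have proved only a necessary condition, and an exact description of the planar aggregates remains open.
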